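# Treatment-effect heterogeneity and imputation: Can we exclude too much?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Imputation methods guard against heterogeneous treatment effects by discarding the post-treatment outcomes of treated units when they build the counterfactual. This paper computes what that protection costs. We study a factor model with iid errors and a fixed number of pre-treatment periods, in which a unit's expected untreated future is an unknown smooth function $h$ of its expected past. We call a confidence interval for the average effect on the treated *honest* if it is valid for every matrix of treatment effects. With Gaussian errors and continuously distributed pre-treatment means, no honest imputation interval shrinks at the root-$N$ rate unless $h$ is an entire function. We construct an honest interval that uses the discarded outcomes. Given many overlapping controls and a long post-treatment period, it shrinks at the root-$N$ rate whenever those outcomes have a strong factor structure whose loadings span the pre-treatment means. Its validity does not depend on that structure. In the Gaussian case, we derive the exact efficiency bound for honest inference and show that the interval then comes arbitrarily close to it. The bounds with and without exclusion coincide at both endpoints if and only if $h$ is affine.

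## 1 Introduction

Cardoso, Ferman and Fernandes (2026) show that the interactive fixed effects estimator of Bai (2009) can miss the average treatment effect on the treated (ATT). When treatment effects have a factor structure, the estimated factors absorb them and become bad controls. The remedy they point to is exclusion: build the counterfactual from untreated observations alone. Synthetic controls and their relatives all do this (Abadie, Diamond and Hainmueller, 2010; Xu, 2017; Arkhangelsky et al., 2021; Athey et al., 2021). We call such procedures imputation methods.

Exclusion appears to be free. If treatment effects are unrestricted, then so are the means of the treated outcomes, and their likelihood says nothing about the counterfactual. In the two-way fixed effects model with spherical errors, Borusyak, Jaravel and Spiess (2024) prove that imputation is indeed the efficient linear unbiased estimator.

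We show that this conclusion is special to affine models. Let $x_i$ be the expected pre-treatment path of unit $i$, and let $h(x_i)$ be its expected untreated post-treatment average, with $h$ unknown and twice continuously differentiable. Errors are iid with variance $\sigma^2$, the pre-treatment period is short, and coverage must hold for all treatment effects. With Gaussian errors and continuously distributed $x_i$, three asymptotic variances describe inference on the ATT:
$$
\sigma^2\,\mathbb E|\nabla h(x)|^2\;\le\;V(h)\;\le\;V_{\rm imp}(h).
$$
The first is the delta-method variance. The second is the efficiency bound for honest lower confidence bounds, and it is always finite. The third is a bound that imputation cannot beat. It is infinite unless $h$ is an entire function, so it is infinite for the logistic function, for example.

Our procedure comes arbitrarily close to $V(h)$ when there are many overlapping controls, the post-treatment period is long, and treated outcomes predict $x_i$ well. Prediction is good enough if treatment effects load on strong factors that are linearly independent of those in the untreated outcomes. This is the kind of heterogeneity that creates the bad-control problem.

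The procedure never subtracts a function of the treated outcomes as if it were the counterfactual. It uses them to guess $x_i$. It then picks a polynomial that lies above $h$ everywhere and nearly touches $h$ at the guess, and it estimates this polynomial without bias from the unit's pre-treatment outcomes. A wrong guess only makes the confidence bound conservative. A good guess makes it tight.

The closest root-$N$ results for nonlinear factor models are those of Feng (2020) and Deaner, Hsiang and Zeleneev (2026). Under different identifying assumptions, they need a growing number of pre-treatment periods or proxies. Here one pre-treatment period can suffice. Imbens, Kallus and Mao (2021) handle a short pre-treatment period in a linear model, using later outcomes as instruments. The idea that outcomes are repeated measurements of a latent type is well established; see Hu and Schennach (2008), Freyberger (2018), Deaner (2023), Ishimaru (2026), and Ahn and Kasahara (2026). Identification in that literature rests on completeness or rank conditions. Our coverage needs no such condition on the treated outcomes.

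Several tools also have precedents. Ji, Lei and Spector (2023) obtain valid inference from estimated dual solutions in partially identified problems. Unbiased estimation by Hermite polynomials is classical (Stefanski, 1989). The variance $V_{\rm imp}$ is an average of Barankin (1949) bounds, and our argument for it follows van der Vaart (1991) and Zhang (2005). The variance $V$ is a one-sided counterpart, in the spirit of Rieder's (2000) bounds over tangent cones. Honest intervals for smooth-function problems usually cannot adapt to favorable cases (Low, 1997; Armstrong and Kolesár, 2018). They can here because the error in a guess can be checked against the data, as in Robins and van der Vaart (2006).

Section 2 sets up the model. Section 3 bounds the precision of imputation, constructs the new interval, and derives the efficiency bound. Section 4 works through examples, and Section 5 concludes. Appendix A contains the proofs.

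## 2 Setting

There are $N_0$ controls and $N_1$ treated units, the latter forming the set $\mathcal T$. Treatment starts after period $T_0$ and lasts $T_1$ periods. We hold $T_0$ fixed and let $N_0,N_1,T_1\to\infty$. Potential outcomes are
$$
y_{i,t}(0)=\lambda_{0,i}'F_{0,t}+e_{i,t},\qquad y_{i,t}(1)=y_{i,t}(0)+\alpha_{i,t},
$$
and the target is $\bar\alpha=(N_1T_1)^{-1}\sum_{i\in\mathcal T}\sum_{t>T_0}\alpha_{i,t}$. The number of factors may exceed $T_0$. Throughout, $M$ is a fixed constant.

**Assumption 1 (Sampling).** Factors, loadings and treatment effects are fixed, or random and independent of the errors. The errors are iid across units and periods, with mean zero, variance $\sigma^2\in[1/M,M]$, and sub-Gaussian norm at most $M$.

**Assumption 2 (Selection on pre-treatment means).** For a known $T_0\times d$ matrix $Q$ with orthonormal columns, every unit satisfies
$$
(\lambda_{0,i}'F_{0,t})_{t\le T_0}=Qx_i,\qquad \frac1{T_1}\sum_{t>T_0}\lambda_{0,i}'F_{0,t}=h(x_i).
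$$
Treated units have $x_i\in\mathcal X$, a known compact convex set with nonempty interior. The unknown function $h$ is $C^2$ on a ball containing $\mathcal X$ and all the $x_i$. On this ball $|h|$, $|\nabla h|$ and $\|\nabla^2h\|$ are at most $M$.

The choice $Q=I$ leaves pre-treatment means unrestricted. The substance of Assumption 2 is that units with the same expected past have the same expected untreated future. Parallel trends delivers such a relation with an affine $h$, as does the rank condition behind generalized synthetic controls.

Let $X_i=Q'(y_{i,1},\dots,y_{i,T_0})'$, which has mean $x_i$ and covariance $\sigma^2I_d$. Let $W_i\in\mathbb R^{T_1}$ be the observed post-treatment path, and let $\mu_i$ be its mean given factors, loadings and effects.

**Definition 1 (Regular factor structure).** A group of units has a regular factor structure if
$$
\mu_i=\psi+F\lambda_i,\qquad x_i=\bar x+B\lambda_i .
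$$
Here $\psi\in\mathbb R^{T_1}$ is arbitrary and the $\lambda_i$ are iid with mean zero. The dimension of $\lambda_i$, $|\lambda_i|$ and $\|B\|$ are at most $M$. The eigenvalues of $\operatorname{Var}(\lambda_i)$ and $F'F/T_1$ lie in $[1/M,M]$.

**Assumption 3 (Controls).** The controls are independent of the treated units and have a regular factor structure. Their $x_i$ have an $M$-Lipschitz density on $\mathbb R^d$ that is at least $1/M$ on $\mathcal X$.

We do not assume that the treated units have a regular factor structure. They have one if $\alpha_{i,t}=\gamma+\lambda_{\alpha,i}'F_{\alpha,t}$, as in Cardoso, Ferman and Fernandes (2026), and the stacked loadings and post-treatment factors meet the conditions of Definition 1. They may lack one if the effects can mimic the untreated factors.

Fix $\eta\in(0,1/2)$, let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\eta)$. Let $\bar Y$ be the average outcome of the treated units after treatment.

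**Definition 2 (Honesty and imputation).** A statistic $L$ is an *honest lower bound* if
$$
\liminf\;\inf\;\mathbb P(L\le\bar\alpha)\ge1-\eta,
$$
where the infimum runs over all treated loadings allowed by Assumption 2 and all real matrices $(\alpha_{i,t})$. It is an *imputation bound* if $\bar Y-L$ depends on the data only through untreated observations.

By Assumption 3, every point of $\mathcal X$ corresponds to an allowed loading. The infimum holds $h$, $\sigma$ and the law of the controls fixed, so our impossibility results apply even to a researcher who knows them. Upper bounds are symmetric, with $-h$ in place of $h$, and the two bounds together form an interval.

Statements about efficiency use one more condition.

**Assumption 4 (Gaussian benchmark).** The errors are Gaussian. The treated $x_i$ are iid from a law $G$ on $\mathcal X$ with a positive density. The objects $h$, $\sigma$ and $G$ do not change with the sample size.

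This assumption allows the treatment effects to depend on the $x_i$ in any way. Expectations over $x$ below are taken under $G$.

## 3 Honest inference on the ATT

For a smooth function $p$ on $\mathbb R^d$, define, with multi-indices $j$,
$$
\|p\|_x^2=\sum_{|j|\ge1}\frac{\sigma^{2|j|}}{j!}\,\{\partial^jp(x)\}^2 .
$$
If $p$ is a polynomial, let $\tilde p=\sum_{r\ge0}(-\sigma^2/2)^r\,\Delta^rp/r!$, where $\Delta$ is the Laplacian. For $X\sim N(x,\sigma^2I)$, the variable $\tilde p(X)$ has mean $p(x)$ and variance $\|p\|_x^2$. If $p$ is quadratic, $\tilde p(X_i)$ is unbiased for $p(x_i)$ without normality.

### 3.1 Excluding the treated outcomes

Let $V_{\rm imp}(h)=\mathbb E\|h\|_x^2$ if $h$ is real-analytic in the interior of $\mathcal X$, and let $V_{\rm imp}(h)=\infty$ otherwise. We read $c/\infty$ as $0$ and $c/0$ as $\infty$.

**Proposition 1 (Limits of imputation).** *Under Assumptions 1 to 4, every honest imputation bound $L$ satisfies, for all $c>0$,*
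$$
\limsup\;\mathbb P\big\{\sqrt{N_1}(\bar\alpha-L)\le c\big\}\le\Phi\Big(\frac c{\sqrt{V_{\rm imp}(h)}}-z\Big).
$$
*Moreover, $V_{\rm imp}(h)=\infty$ unless $h$ agrees on $\mathcal X$ with an entire function.*

The right-hand side is what one would get from an unbiased normal estimator with variance $V_{\rm imp}/N_1$. If $V_{\rm imp}$ is infinite, it equals $\eta$ for every $c$. The bound then lies more than any fixed multiple of $N_1^{-1/2}$ below the ATT with limiting probability at least $1-\eta$. Restricting the heterogeneity would not help, because the error of an imputation bound does not depend on the treatment effects.

### 3.2 Using the treated outcomes

Fix a degree $J\ge2$ and a curvature allowance $K>0$, and set
$$
\rho=(\log N_0)^3\big(T_1^{-1}+N_0^{-1/2}+N_0^{-2/(2+d)}\big),\qquad \epsilon_N=1/\log\min(N_1,T_1).
$$
The procedure has four steps.

1. **Controls.** Compute the estimators $\hat h$ and $\hat\sigma$ of Lemma A.2 from the controls. Use $\hat\sigma$ in place of $\sigma$ in $\|p\|_x$ and $\tilde p$.

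2. **Backcast.** Hold out $\lceil N_1^{3/4}\rceil$ treated units at random, and use them to fit any rule that predicts $X_i$ from $W_i$. The default is the principal-components regression of Lemma A.1. Let $\mathcal E$ be the set of the remaining $m$ treated units. For $i\in\mathcal E$, let $\hat x_i$ be the prediction, projected on $\mathcal X$.

3. **Majorant.** For $i\in\mathcal E$, let $p_i$ minimize $\|p\|_{\hat x_i}$ over polynomials of degree at most $J$, subject to
$$
\hat h(u)+\rho\;\le\;p(u)\;\le\;\hat h(u)+3\rho+K|u-\hat x_i|^2\quad\text{for all }u\in\mathcal X. \tag{1}
$$
This is a convex program. If it is infeasible for some $i$, set $\hat L=-\infty$.

4. **Bound.** Otherwise, let $\hat S^2=m^{-1}\sum_{i\in\mathcal E}\{\tilde p_i(X_i)-p_i(\hat x_i)\}^2$ and
$$
\hat L=\bar Y-\frac1m\sum_{i\in\mathcal E}\tilde p_i(X_i)-\frac{z(\hat S+\epsilon_N)}{\sqrt m}.
$$

Write $\delta^2=m^{-1}\sum_{i\in\mathcal E}|\hat x_i-x_i|^2$ for the backcast error. The researcher does not need to know or bound it.

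**Proposition 2 (Honesty and adaptation).** *Let Assumptions 1 to 3 hold, with $\rho\to0$. Suppose that $J=2$ or that the errors are Gaussian. The following hold uniformly over the data-generating processes that meet these conditions.*

*(i) The bound $\hat L$ is honest, whatever the backcasting rule.*

*(ii) If $K\ge M$, then $\bar\alpha-\hat L=O_p(N_1^{-1/2}+\rho+\delta^2)$.*

*(iii) If the treated units have a regular factor structure, the default rule gives $\delta^2=O_p(N_1^{-3/4}+T_1^{-1})$.*

Under (ii) and (iii), the interval has length $O_p(N_1^{-1/2}+\rho)$. For $d\le2$, the root-$N_1$ rate therefore requires only that $N_0$ exceed $N_1$, and $T_1$ exceed $\sqrt{N_1}$, by logarithmic factors. The number of factors in the treatment effects does not affect the rate.

**Remark 1 (The gain is adaptive).** Suppose that all treated units share the same $\mu_i$. Their post-treatment outcomes are then noise unrelated to the $x_i$, and the proof of Proposition 1 applies to every honest bound. Treated outcomes thus offer no gain in the worst case, as the likelihood argument suggests. Proposition 2 shows that one can collect the gain in favorable cases without assuming that the case is favorable.

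### 3.3 The efficiency bound and the price of exclusion

For $x$ in the interior of $\mathcal X$, define
$$
v(x)=\inf\big\{\|p\|_x^2:\ p\text{ is a polynomial},\ p\ge h\text{ on }\mathcal X,\ p(x)=h(x)\big\},\qquad V(h)=\mathbb E\,v(x).
$$

**Proposition 3 (Efficiency bound).** *Let Assumptions 1 to 4 hold, and let $c>0$.*

*(i) Whatever the treatment effects, every honest lower bound $L$ satisfies*
$$
\limsup\;\mathbb P\big\{\sqrt{N_1}(\bar\alpha-L)\le c\big\}\le\Phi\Big(\frac c{\sqrt{V(h)}}-z\Big).
$$

*(ii) Suppose that $K\ge M$, $\sqrt{N_1}\rho\to0$ and $\sqrt{N_1}\delta^2\to_p0$. Then*
$$
\liminf\;\mathbb P\big\{\sqrt{N_1}(\bar\alpha-\hat L)\le c\big\}\ge\Phi\Big(\frac c{\sqrt{V_{J,K}}}-z\Big),
$$
*where the constants $V_{J,K}$ decrease to $V(h)$ as $J,K\to\infty$.*

Given $\sqrt{N_1}\rho\to0$, the condition on $\delta$ holds for the default rule under any regular factor structure. The bound is therefore sharp at each such data-generating process, and not merely at the worst one. The backcast has no effect on the limit.

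**Proposition 4 (Price of exclusion).** *Let Assumptions 2 and 4 hold. Write $V_0=\sigma^2\mathbb E|\nabla h(x)|^2$ and $M_2=\sup_{\mathcal X}\|\nabla^2h\|$.*

*(i) $V_0\le V(h)\le V_0+d\sigma^4M_2^2/2$.*

*(ii) $V(h)=V_0$ if and only if $h$ is concave on $\mathcal X$.*

*(iii) Both $V(h)$ and $V(-h)$ are at most $V_{\rm imp}(h)$. Both equal $V_{\rm imp}(h)$ if and only if $h$ is affine on $\mathcal X$.*

Robustness to arbitrary heterogeneity thus adds at most a bounded curvature term to the delta-method variance. Obtaining that robustness through exclusion can add an infinite amount. Under the conditions of Proposition 3(ii), and for large $J$ and $K$, our interval is strictly more precise than every honest imputation interval at one endpoint or both, unless $h$ is affine.

**Remark 2 (Least favorable heterogeneity).** The proof of Proposition 3(i) changes the loadings of about $\sqrt{N_1}$ treated units and offsets the change through their treatment effects. The offset has a factor structure, with factors $F_{0,t}$. The least favorable heterogeneity is therefore the kind that the untreated factors can absorb.

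## 4 Examples

Let $T_0=d=1$. Let $f_t$ and $g_t$ be orthogonal $\pm1$ sequences that average to zero over the post-treatment period. Take
$$
y_{i,1}(0)=x_i+e_{i,1},\qquad y_{i,t}(0)=h(x_i)+x_if_t+e_{i,t},\qquad \alpha_{i,t}=\gamma+a_ig_t\qquad(t\ge2),
$$
with $(x_i,a_i)$ bounded and iid within each group. After dropping redundant loadings, both groups have a regular factor structure. Table 1 gives the bounds for three choices of $h$.

**Table 1: Variance bounds with and without exclusion**

| $h(x)$ | $V(-h)$ | $V(h)$ | $V_{\rm imp}(h)$ |
|---|---|---|---|
| $x$ | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
| $x^2/2$ | $V_0$ | $V_0+\sigma^4/2$ | $V_0+\sigma^4/2$ |
| $\log(1+e^x)$ | $V_0$ | at most $V_0+\sigma^4/32$ | $\infty$ |

The first row is the difference-in-differences case. In the second, any majorant that touches $h$ at $x$ has $p'(x)=x$ and $p''(x)\ge1$, so $h$ itself is optimal. The other entries follow from Proposition 4 and the definition of $V_{\rm imp}$.

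The third row describes a common increment in levels when the outcome is recorded in logarithms. This function is smooth and mildly curved, but it has complex singularities. No honest imputation interval attains the root-$N_1$ rate, while the efficiency bound exceeds the delta-method variance by at most $\sigma^4/32$.

## 5 Conclusion

Excluding treated outcomes solves the bad-control problem, but robustness to heterogeneity does not require it. In the Gaussian benchmark with many controls and informative treated outcomes, the efficiency bounds with and without exclusion agree only for affine $h$. For any $h$ that is not entire, exclusion forfeits the root-$N$ rate.

The analysis has limits. It assumes a common adoption date and selection on pre-treatment means. It also assumes iid errors. In particular, pre-treatment shocks must not carry over into the outcomes used for the backcast. The exact constants require Gaussian errors and a control group much larger than the treated group. All results are asymptotic, and we have not studied finite-sample performance.

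## A Proofs

Write $N=N_1$. Constants $C$ may depend on $M$, $d$, $T_0$, $\mathcal X$, $J$ and $K$. Let $\theta=N^{-1}\sum_{i\in\mathcal T}h(x_i)$, and let $\bar e$ be the average error over the treated observations. For any bound $L$, put $U=\bar Y-L$. Since $\bar Y=\bar\alpha+\theta+\bar e$,
$$
\bar\alpha-L=U-\theta-\bar e,\qquad \sqrt N\,\bar e=O_p(T_1^{-1/2}). \tag{A.1}
$$

We use two standard facts.

**Testing.** Suppose that the log-likelihood ratio of $\mathbb P_N'$ to $\mathbb P_N$ converges under $\mathbb P_N$ to $N(-\iota^2/2,\iota^2)$. By the Neyman–Pearson lemma, any events $A_N$ satisfy
$$
\limsup\mathbb P_N'(A_N)\le\eta\quad\Longrightarrow\quad\limsup\mathbb P_N(A_N)\le\Phi(\iota-z). \tag{A.2}
$$
A likelihood ratio $\prod_{i\le N}(1+ts_i/\sqrt N)$, with $s_i$ iid of mean zero and variance $I$, has $\iota^2=t^2I$.

**Hermite expansion.** Let $\mathcal H_x$ be the Hilbert space of square-integrable, mean-zero functions of $X\sim N(x,\sigma^2I)$. Each $a\in\mathcal H_x$ has an expansion $\sum_{|j|\ge1}a_j\,He_j\{(X-x)/\sigma\}/j!$, with $\|a\|^2=\sum a_j^2/j!$. Let $1+\ell_{x,u}$ be the likelihood ratio of $N(u,\sigma^2I)$ to $N(x,\sigma^2I)$. The coefficients of $\ell_{x,u}$ are $\{(u-x)/\sigma\}^j$. Hence the mean of $a$ under $N(u,\sigma^2I)$ is
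$$
H(u)=\langle a,\ell_{x,u}\rangle=\sum_{|j|\ge1}\frac{a_j}{j!}\Big(\frac{u-x}\sigma\Big)^j. \tag{A.3}
$$
The function $H$ is entire, and $\|H\|_x=\|a\|$.

### A.1 Lemmata

We first define the default backcast from $n$ training units, which we split into two halves. In the first half, center the paths $W_i$ and stack them as rows. Let $\hat P$ collect the right singular vectors whose singular values exceed $(nT_1)^{1/2}/\min(n,T_1)^{1/4}$. In the second half, regress $X_i$ on a constant and $\hat P'W_i/\sqrt{T_1}$. Call the fitted rule $f$.

**Lemma A.1.** *Under Assumption 1, in a group with a regular factor structure, each unit outside the training sample satisfies*
$$
f(W_i)=x_i+r(\lambda_i)+A(W_i-\mu_i).
$$
*Here $r$ and $A$ are fixed given the training sample. As $n,T_1\to\infty$,*
$$
\sup_{|\lambda|\le M}|r(\lambda)|=O_p(n^{-1/2}+T_1^{-1}),\qquad\|A\|=O_p(T_1^{-1/2}).
$$
*Moreover, $\hat P$ has $\dim\lambda_i$ columns with probability approaching one, and $\|(I-\hat P\hat P')F\|^2/T_1=O_p(n^{-1}+T_1^{-1})$.*

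*Proof.* The centered data matrix is a signal plus noise. The signal has $\dim\lambda_i$ nonzero singular values, all of exact order $\sqrt{nT_1}$. The noise has spectral norm $O_p(\sqrt n+\sqrt{T_1})$. Weyl's inequality shows that the threshold selects the correct rank, and Wedin's theorem gives the last claim. It follows that $D=\hat P'F/\sqrt{T_1}$ and its inverse are $O_p(1)$.

Condition on the first half. The regressors equal a constant plus $D\lambda_i$ plus independent noise with covariance $\sigma^2I/T_1$. With $\Sigma=\operatorname{Var}(\lambda_i)$, the population slope is
$$
B\Sigma D'(D\Sigma D'+\sigma^2I/T_1)^{-1}=BD^{-1}+O_p(T_1^{-1}).
$$
The centered variables have bounded dimension and bounded fourth moments. The sample means and the estimated slope $\hat\Gamma$ therefore have errors $O_p(n^{-1/2})$. The claim follows with $A=\hat\Gamma\hat P'/\sqrt{T_1}$ and $r(\lambda)=(\hat\Gamma D-B)\lambda+O_p(n^{-1/2})$. ∎

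Next, train $f$ on half of the controls, and let $k$ index the other half. Let $Y_k$ be the average entry of $W_k$, and let $\bar W$ be the mean of the $W_k$. Take a symmetric Lipschitz density $\mathcal K$ supported in the unit ball, and the bandwidth $b=(\log N_0)(T_1^{-1/2}+N_0^{-1/(2+d)})$. Define
$$
\hat h(u)=\frac{\sum_kY_k\,\mathcal K\{(f(W_k)-u)/b\}}{\sum_k\mathcal K\{(f(W_k)-u)/b\}},
$$
with $0/0=0$. Let $\hat\sigma^2$ be the average of $|(I-\hat P\hat P')(W_k-\bar W)|^2/(T_1-\operatorname{rank}\hat P)$.

**Lemma A.2.** *Under Assumptions 1 to 3, if $\rho\to0$, then $\sup_{\mathcal X}|\hat h-h|+|\hat\sigma^2-\sigma^2|=o_p(\rho)$.*

*Proof.* Condition on the training half, and let $n_0$ be the size of the other half. Write
$$
f(W_k)=x_k+r(\lambda_k)+\zeta_k,\qquad Y_k=h(x_k)+\bar e_k.
$$
The pair $(\zeta_k,\bar e_k)$ is independent of $\lambda_k$, has mean zero, and is sub-Gaussian with scale $O_p(T_1^{-1/2})$. Its largest norm over $k$ is therefore $o_p(b)$. Let $\bar r=\sup|r|$, which is also $o_p(b)$.

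Suppose first that $r=0$. Put $\mathcal K_k=\mathcal K\{(x_k+\zeta_k-u)/b\}$, and let $q_0$ be the density of the controls. Substitute $x_k=u+bw-\zeta_k$ and expand $h$ around $u$:
$$
b^{-d}\,\mathbb E[\{Y_k-h(u)\}\mathcal K_k]=\mathbb E\int\big\{\nabla h(u)'(bw-\zeta_k)+\bar e_k+O(|bw-\zeta_k|^2)\big\}\mathcal K(w)\,q_0(u+bw-\zeta_k)\,dw .
$$
If $q_0(u)$ replaces the last factor, the linear terms have mean zero. Since $q_0$ is Lipschitz, the whole expression is $O(b^2)$. Similarly, $b^{-d}\mathbb E\mathcal K_k=q_0(u)+O(b)$.

The $l$-th absolute moment of $\{Y_k-h(u)\}\mathcal K_k$ is at most $l!\,(Cb)^l\,Cb^d$. Also, $n_0b^{d+2}/\log N_0\to\infty$. Apply Bernstein's inequality on a grid of polynomial size, and use Lipschitz continuity in $u$ between grid points. Uniformly on $\mathcal X$, this gives
$$
\frac1{n_0b^d}\sum_k\{Y_k-h(u)\}\mathcal K_k=O_p(b^2),\qquad\frac1{n_0b^d}\sum_k\mathcal K_k=q_0(u)+o_p(1).
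$$

Now restore $r$. This changes $\mathcal K_k$ by $O(\bar r/b)$, and only for units with $|x_k+\zeta_k-u|\le2b$. Uniformly in $u$, there are $O_p(n_0b^d)$ such units, and each has $|Y_k-h(u)|=O_p(b)$. The two sums above thus change by $O_p(\bar r)$ and $o_p(1)$. Hence $\sup|\hat h-h|=O_p(b^2+\bar r)=o_p(\rho)$.

In $\hat\sigma^2$, the errors contribute $\sigma^2+O_p\{N_0^{-1}+(N_0T_1)^{-1/2}\}$. The signal contributes $O_p(N_0^{-1}+T_1^{-1})$, by Lemma A.1. The cross term is $O_p\{(N_0T_1)^{-1/2}\}$. All of these remainders are $o_p(\rho)$. ∎

For $x$ in the interior of $\mathcal X$, let
$$
\mathcal A_x(h)=\{a\in\mathcal H_x:\ \langle a,\ell_{x,u}\rangle\ge h(u)-h(x)\text{ for all }u\in\mathcal X\}.
$$
Fix a dense sequence $(u_k)$ in $\mathcal X$. For nonnegative weights $\nu=(\nu_k)$, finitely many of them nonzero, let
$$
\mathcal D_x(\nu)=2\sum_k\nu_k\{h(u_k)-h(x)\}-\Big\|\sum_k\nu_k\ell_{x,u_k}\Big\|^2 .
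$$

**Lemma A.3 (Duality).** *For interior $x$,*
$$
v(x)=\min_{a\in\mathcal A_x(h)}\|a\|^2=\sup_\nu\mathcal D_x(\nu).
$$

*Proof.* If $p$ is a polynomial majorant that touches $h$ at $x$, then $\tilde p-p(x)\in\mathcal A_x(h)$. One such majorant is
$$
p_x(u)=h(x)+\nabla h(x)'(u-x)+M_2|u-x|^2/2, \tag{A.4}
$$
so the set is nonempty. For $a\in\mathcal A_x(h)$ and $s=\sum_k\nu_k\ell_{x,u_k}$, we have $\mathcal D_x(\nu)\le2\langle a,s\rangle-\|s\|^2\le\|a\|^2$. Thus
$$
\sup_\nu\mathcal D_x(\nu)\le\inf_{\mathcal A_x(h)}\|a\|^2\le v(x).
$$

For the converse, let $a^{(n)}$ have minimum norm subject only to the constraints at $u_1,\dots,u_n$. This is a finite-dimensional quadratic program with linear constraints. The Kuhn–Tucker conditions give $a^{(n)}=\sum_{k\le n}\nu_k\ell_{x,u_k}$ with $\nu\ge0$, and complementary slackness gives $\|a^{(n)}\|^2=\mathcal D_x(\nu)$. The sequence $a^{(n)}$ is bounded, so it has a weak limit point $a$. This point satisfies all the constraints, by continuity in $u$, and $\|a\|^2\le\sup_\nu\mathcal D_x(\nu)$.

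It remains to show that $v(x)\le\|a\|^2$. Let $a_{[n]}$ truncate the Hermite expansion of $a$ at degree $n\ge1$. The terms of $\ell_{x,u}$ of degree two or more have squared norm $e^{w}-1-w$, where $w=|u-x|^2/\sigma^2$. Hence, on $\mathcal X$,
$$
|\langle a-a_{[n]},\ell_{x,u}\rangle|\le C\|a-a_{[n]}\|\,|u-x|^2 .
$$
The polynomial
$$
u\mapsto h(x)+\langle a_{[n]},\ell_{x,u}\rangle+C\|a-a_{[n]}\|\,|u-x|^2
$$
therefore majorizes $h$ and touches it at $x$. Its norm tends to $\|a\|$ as $n\to\infty$. ∎

For $x\in\mathcal X$, let $v_{J,K}(x)$ be the minimum of $\|p\|_x^2$ over polynomials of degree at most $J$ with $h\le p\le h+K|\cdot-x|^2$ on $\mathcal X$. For $K\ge M$, the polynomial (A.4) is feasible, so $v_{J,K}$ is bounded uniformly in $J$ and $K$. Define
$$
\bar v_{J,K}(x)=\lim_{\varrho\downarrow0}\ \sup_{u\in\mathcal X,\,|u-x|<\varrho}v_{J,K}(u),\qquad V_{J,K}=\mathbb E\,\bar v_{J,K}(x).
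$$

**Lemma A.4.** *Under Assumptions 2 and 4, $V_{J,K}$ decreases to $V(h)$ as $J,K\to\infty$.*

*Proof.* Monotonicity is clear, as is $\bar v_{J,K}\ge v$. By dominated convergence, it suffices to show that $\lim\bar v_{J,K}(x)\le v(x)$ at each interior $x$.

Let $p$ be a polynomial majorant that touches $h$ at $x$, and put $g=p-h$. Then $g(x)=0$, $\nabla g(x)=0$ and $\nabla^2g(x)\succeq0$. Given $\varepsilon>0$, choose a ball around $x$, inside $\mathcal X$, on which $\nabla^2g\succeq-2\varepsilon I$. For $x'$ near $x$, define
$$
p^{x'}(u)=p(u)-g(x')-\nabla g(x')'(u-x')+\varepsilon|u-x'|^2 .
$$

Inside the ball, $p^{x'}\ge h$ by Taylor's theorem. Outside it, the same inequality holds once $x'$ is close enough to $x$. Indeed, $g\ge0$, both $g(x')$ and $\nabla g(x')$ tend to zero, and the last term is bounded away from zero. Taylor's theorem also gives
$$
p^{x'}-h\le\big(\varepsilon+\sup_{\mathcal X}\|\nabla^2g\|\big)\,|\cdot-x'|^2 .
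$$
For large $J$ and $K$, it follows that $\bar v_{J,K}(x)\le\big\|p+\varepsilon|\cdot-x|^2\big\|_x^2$. Let $\varepsilon\downarrow0$ and take the infimum over $p$. ∎

### A.2 Proof of Proposition 1

If $h$ is constant, then $V_{\rm imp}=0$ and there is nothing to prove. Otherwise, let $g(X)=\mathbb E[h(x)\mid X]$ and $\omega^2=\mathbb E\{h(x)-g(X)\}^2$. We have $\omega>0$ because the conditional law of $x$ given $X$ is equivalent to $G$.

Take a bounded nonzero function $s$ with $\mathbb Es(x)=0$, and define
$$
\dot s(X)=\mathbb E[s(x)\mid X],\qquad I=\mathbb E\dot s^2,\qquad\kappa=\mathbb E\operatorname{Cov}\{h(x),s(x)\mid X\}.
$$
Gaussian convolution is injective, so $I>0$. Let $\mathbb P_t$ draw the treated $x_i$ from $(1+ts/\sqrt N)\,dG$. On the untreated observations, its likelihood ratio to $\mathbb P_0$ is $\prod_i\{1+t\dot s(X_i)/\sqrt N\}$.

*Step 1: the conditional law of the target.* Given the untreated observations, the $h(x_i)$ are independent and bounded. Under $\mathbb P_t$, their conditional means are
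$$
g(X_i)+\frac t{\sqrt N}\,\frac{\operatorname{Cov}\{h(x),s(x)\mid X_i\}}{1+t\dot s(X_i)/\sqrt N},
$$
and their average conditional variance converges in probability to $\omega^2$. Let $\bar g=N^{-1}\sum_ig(X_i)$. By the Berry–Esseen theorem, the conditional law of $\sqrt N(\theta-\bar g)$ converges to $N(t\kappa,\omega^2)$, in Kolmogorov distance and in probability.

*Step 2: a testing problem.* Introduce an independent $\xi\sim N(0,1)$ and put $R=\sqrt N(U-\bar g)-\omega\xi$. Because $U$ depends only on untreated observations, Step 1 shows that $R-t\kappa$ and $\sqrt N(U-\theta)$ have asymptotically the same distribution function under $\mathbb P_t$. Honesty and (A.1) then give $\limsup\mathbb P_t(R\le c')\le\eta$ for all $c'<t\kappa$.

Now also shift the law of $\xi$ to $N(-w,1)$. Under this alternative, the same inequality holds for all $c'<t\kappa+\omega w$. Its log-likelihood ratio to the null has $\iota^2=t^2I+w^2$.

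Let $V_s=\omega^2+\kappa^2/I$. For $c''>c'>c$, choose $(t,w)=c''(\kappa/I,\omega)/V_s$. Then $t\kappa+\omega w=c''$ and $\iota=c''/\sqrt{V_s}$. Apply (A.2) to the event $\{R\le c'\}$, and let $c''\downarrow c$. This proves the stated inequality with $V_s$ in place of $V_{\rm imp}$.

*Step 3: the supremum over $s$.* We show that $\sup_sV_s\ge V_{\rm imp}$. We may assume that $\sup_s\kappa^2/I$ is finite. The map $\dot s\mapsto\kappa$ is then a bounded linear functional. By the Riesz theorem, there is a mean-zero $\phi(X)$ with $\mathbb E\phi^2=\sup_s\kappa^2/I$ such that
$$
\mathbb E[s(x)\{h(x)-g(X)\}]=\mathbb E[s(x)\phi(X)]\quad\text{for all }s.
$$
Put $a=g+\phi$. Since $\mathbb Ea=\mathbb Eh$, it follows that $\mathbb E[a(X)\mid x]=h(x)$ for almost all $x$.

For almost every $x$, the function $a$ is square integrable under $N(x,\sigma^2I)$. By (A.3), $h$ then agrees on $\mathcal X$ with an entire function, and $\operatorname{Var}\{a(X)\mid x\}=\|h\|_x^2$. Since $h(x)-g(X)$ is orthogonal to $\phi(X)$,
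$$
\sup_sV_s=\omega^2+\mathbb E\phi^2=\mathbb E\{a(X)-h(x)\}^2=\mathbb E\|h\|_x^2 .
$$

Finally, if $V_{\rm imp}<\infty$, then $\|h\|_x<\infty$ at some interior $x$. The Taylor series of $h$ at that point converges everywhere, and by analyticity it equals $h$ on $\mathcal X$. ∎

### A.3 Proof of Proposition 2

Let $\mathcal G$ be generated by the factors, loadings and effects, the controls, the random split, the held-out units, and all post-treatment paths. Given $\mathcal G$, the $p_i$ are fixed. The $X_i$, $i\in\mathcal E$, are conditionally independent with means $x_i$ and covariance $\sigma^2I$.

Coverage is trivial if some program is infeasible, so suppose that all are feasible. By Lemma A.2 and (1), with probability approaching one,
$$
h+\rho/2\;\le\;p_i\;\le\;h+4\rho+K|\cdot-\hat x_i|^2\quad\text{on }\mathcal X .
$$
The $p_i$ are thus bounded on a set with nonempty interior, and so their coefficients are bounded by $C$. Using $\hat\sigma$ in place of $\sigma$ changes the mean of $\tilde p_i(X_i)$ by at most $C|\hat\sigma^2-\sigma^2|=o_p(\rho)$. Hence $\beta_i=\mathbb E[\tilde p_i(X_i)\mid\mathcal G]-h(x_i)$ satisfies, with probability approaching one,
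$$
0\le\beta_i\le5\rho+K|x_i-\hat x_i|^2\quad\text{for all }i\in\mathcal E. \tag{A.5}
$$

Let $\bar\beta$ and $\theta_{\mathcal E}$ be the averages of $\beta_i$ and $h(x_i)$ over $\mathcal E$. By (A.1),
$$
\sqrt m(\bar\alpha-\hat L)=Z+\sqrt m\,\bar\beta+z(\hat S+\epsilon_N)+\sqrt m(\theta_{\mathcal E}-\theta-\bar e), \tag{A.6}
$$
where $Z=m^{-1/2}\sum_{i\in\mathcal E}\{\tilde p_i(X_i)-\mathbb E[\tilde p_i(X_i)\mid\mathcal G]\}$. Because the split is random, the last term in (A.6) is $O_p(N^{-1/8}+T_1^{-1/2})=o_p(\epsilon_N)$.

Let $S^2=\operatorname{Var}(Z\mid\mathcal G)$. The summands have bounded conditional fourth moments, so Chebyshev's inequality gives
$$
\hat S^2=S^2+\frac1m\sum_{i\in\mathcal E}\big\{\mathbb E[\tilde p_i(X_i)\mid\mathcal G]-p_i(\hat x_i)\big\}^2+O_p(N^{-1/2}). \tag{A.7}
$$
In particular, $\hat S\ge S-O_p(N^{-1/4})$.

*(i)* By (A.5) to (A.7), noncoverage implies $Z<-zS-z\epsilon_N/2$, outside an event of vanishing probability. If $S\ge\epsilon_N^2$, the Berry–Esseen theorem bounds the conditional probability of this event by $\eta+C\epsilon_N^{-6}N^{-1/2}$. If $S<\epsilon_N^2$, Chebyshev's inequality bounds it by $4\epsilon_N^2/z^2$. Neither bound depends on the treated loadings, the effects or the backcasting rule.

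*(ii)* If $K\ge M$ and $\sup|\hat h-h|\le\rho$, then $p_{\hat x_i}+2\rho$ satisfies (1), with $p_{\hat x_i}$ as in (A.4). All programs are therefore feasible with probability approaching one. In (A.6), $Z$ and $\hat S$ are $O_p(1)$, and $0\le\bar\beta\le5\rho+K\delta^2$.

*(iii)* Projection on the convex set $\mathcal X$ does not increase the distance to $x_i$. Apply Lemma A.1 with $n=\lceil N^{3/4}\rceil$, and then Markov's inequality. ∎

### A.4 Proof of Proposition 3

*(i)* Assume that $V=V(h)>0$, and take $\varepsilon\in(0,V)$. In Lemma A.3 we may restrict $\nu$ to the countable family of rational weights, and each $\mathcal D_x(\nu)$ is continuous in $x$. By monotone convergence, there is a measurable choice $x\mapsto\nu^x$, taking finitely many values, with $\mathbb E\mathcal D_x(\nu^x)\ge V-\varepsilon$. Put
$$
s_i=\sum_k\nu_k^{x_i}\,\ell_{x_i,u_k}(X_i),\qquad I=\mathbb Es_i^2,\qquad\kappa=\mathbb E\sum_k\nu_k^x\{h(u_k)-h(x)\}.
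$$
Then $2\kappa-I\ge V-\varepsilon$. It follows that $\kappa>0$ and $\kappa^2\ge I(2\kappa-I)\ge I(V-\varepsilon)$.

For $t>0$, define an alternative as follows. Draw the loadings and effects as in the given process. Then, independently across treated units, replace $x_i$ by $u_k$ with probability $t\nu_k^{x_i}/\sqrt N$. Adjust that unit's treatment effects so that $\mu_i$ stays the same. Every resulting configuration belongs to the class in Definition 2.

Consider the joint law of the data and the *original* loadings and effects. The likelihood ratio of the alternative to the given process is $\prod_i(1+ts_i/\sqrt N)$, so $\iota=t\sqrt I$.

Let $\theta$ and $\theta'$ be the average values of $h$ before and after the replacements. Their difference has mean $t\kappa/\sqrt N$ and variance $O(N^{-3/2})$, so $\sqrt N(\theta'-\theta)\to_pt\kappa$. Take $c<c'<t\kappa$. Under the alternative, honesty and (A.1) give
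$$
\limsup\;\mathbb P'\{\sqrt N(U-\theta)\le c'\}\le\eta .
$$
By (A.2) and (A.1), the given process satisfies
$$
\limsup\;\mathbb P\{\sqrt N(\bar\alpha-L)\le c\}\le\Phi(t\sqrt I-z).
$$
Let $t\downarrow c/\kappa$, use $\sqrt I/\kappa\le(V-\varepsilon)^{-1/2}$, and let $\varepsilon\downarrow0$.

*(ii)* By (A.5), $\sqrt m\,\bar\beta\to_p0$. The middle term of (A.7) is $O_p(\delta^2+\rho^2)$, so $\hat S=S+o_p(1)$. Since $m/N\to1$, (A.6) becomes
$$
\sqrt N(\bar\alpha-\hat L)=Z+zS+o_p(1).
$$

The coefficients of the $p_i$ are bounded, $\delta\to_p0$ and $\hat\sigma\to_p\sigma$. Therefore
$$
S^2=\frac1m\sum_{i\in\mathcal E}\|p_i\|_{\hat x_i}^2+o_p(1).
$$
If $p$ is feasible for $v_{J,K}(\hat x_i)$ and $\sup|\hat h-h|\le\rho$, then $p+2\rho$ satisfies (1). For every $\varrho>0$, it follows that
$$
S^2\le\frac1m\sum_{i\in\mathcal E}v_{J,K}(\hat x_i)+o_p(1)\le\frac1m\sum_{i\in\mathcal E}\ \sup_{u\in\mathcal X,\,|u-x_i|<\varrho}v_{J,K}(u)+\frac{C\delta^2}{\varrho^2}+o_p(1).
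$$
Apply the law of large numbers and let $\varrho\downarrow0$. This gives $S^2\le V_{J,K}+o_p(1)$.

Take $c'\in(0,c)$. If $S\ge\epsilon_N^2$, the Berry–Esseen theorem gives
$$
\mathbb P(Z+zS\le c'\mid\mathcal G)=\Phi(c'/S-z)+o(1).
$$
Otherwise this probability tends to one, by Chebyshev's inequality. Letting $c'\uparrow c$ proves the inequality, and Lemma A.4 gives the limit of $V_{J,K}$. ∎

### A.5 Proof of Proposition 4

*(i) and (ii).* Let $x$ be interior and $a\in\mathcal A_x(h)$. The function $u\mapsto\langle a,\ell_{x,u}\rangle-h(u)$ attains its minimum at $x$. By (A.3), the first-degree coefficients of $a$ are therefore $\sigma\nabla h(x)$.

Lemma A.3 now gives $v(x)\ge\sigma^2|\nabla h(x)|^2$. Equality holds exactly when the tangent plane at $x$ lies above $h$ on $\mathcal X$. By continuity, this happens for almost all $x$ if and only if $h$ is concave. The upper bound in (i) is the expected squared norm of (A.4).

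*(iii).* If $V_{\rm imp}=\infty$, then $h$ is not affine, and both inequalities are strict by (i). Suppose that $V_{\rm imp}<\infty$. For almost every $x$, the coefficients $\sigma^{|j|}\partial^jh(x)$ define an element $a_h\in\mathcal H_x$. It satisfies $\|a_h\|=\|h\|_x$ and $\langle a_h,\ell_{x,u}\rangle=h(u)-h(x)$ on $\mathcal X$. Thus $\pm a_h\in\mathcal A_x(\pm h)$, and Lemma A.3 gives $V(\pm h)\le V_{\rm imp}$.

If both are equalities, then at some interior $x$ both $a_h$ and $-a_h$ have minimum norm in their respective sets. Let $g$ be a polynomial with $g\ge0$ on $\mathcal X$ and $g(x)=0$. For $t>0$, we have $\pm a_h+t\tilde g\in\mathcal A_x(\pm h)$. Minimality gives $\pm\langle a_h,\tilde g\rangle\ge0$, and so $\langle a_h,\tilde g\rangle=0$.

For $|j|\ge2$ and large $C$, both $C|u-x|^2$ and $(u-x)^j+C|u-x|^2$ are polynomials of this kind. Taking their difference yields $\partial^jh(x)=0$. Since $h$ is analytic, it is affine.

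Conversely, if $h$ is affine, then $V_{\rm imp}=V_0$, and (ii) gives $V(\pm h)=V_0$. ∎
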